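\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\Os}{\mathrm{O}^*}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Self-consistent effective rows and columns:\\
counting non-negative integer matrices with non-condensed margins\\
in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

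\begin{document}
\maketitle

\begin{abstract}
We prove a single asymptotic formula for the number of $m\times n$ non-negative integer matrices with given irregular row and column sums that covers sparse, intermediate, and dense matrices. Let $N$ be the total of the entries, and let $\Delta$ bound the ratio of the largest to the average size of a nonzero entry in the maximum-entropy model. We assume that no row or column holds more than a fraction $(\Delta\log 8N)^{-C}$ of the total, where $C$ is an absolute constant. The formula then has relative error $(\Delta\log N)^{\Ord(1)}/M$, where $M$ is the expected number of nonzero entries in that model, and it can be evaluated deterministically in $(m+n)(\Delta\log N)^{\Ord(1)}$ arithmetic operations. A simple inequality on the largest margins guarantees that $\Delta$ is small. As an application we show that the ``effective columns'' estimate of Jerdee, Kirkley, and Newman is asymptotically exact when $m$ and $n$ exceed a fixed power of $\log N$ and the margins are within $\mathrm{o}(\min(m,n)^{1/10})$ standard deviations of their averages. The exponent $1/10$ is best possible.
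\end{abstract}

\section{Introduction}
Let $\Omega(\mathbf r,\mathbf c)$ be the number of non-negative integer matrices, or \textit{contingency tables}, with positive row sums $\mathbf r=(r_1,\ldots,r_m)$ and positive column sums $\mathbf c=(c_1,\ldots,c_n)$, and let $N=\sum_i r_i=\sum_j c_j$. This number enters tests of independence~\cite{DE} and corrections to the mutual information~\cite{NCY}. Computing it exactly is \#P-hard~\cite{DKM}. Previous work on approximating it is of three kinds.

The first kind consists of closed-form estimates that take $\Ord(m+n)$ operations~\cite{GC,GaM,DE,JKN}. The one that concerns us is due to Jerdee, Kirkley, and Newman~\cite{JKN}, who treat the row sums as if they came from a matrix with a non-integer number of unconstrained \textit{effective columns}. In their experiments this works well for both sparse and dense matrices, but the derivation is heuristic and gives no error bound.

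The second kind consists of rigorous asymptotic formulas. Extending~\cite{BBK}, Greenhill and McKay~\cite{GM} treat sparse matrices with $r_{\max}c_{\max}=\mathrm{o}(N^{2/3})$. Canfield and McKay~\cite{CM} treat dense matrices with constant margins. Barvinok and Hartigan~\cite{BH} treat dense, roughly square matrices whose expected entries are all of the same order, with a formula whose direct evaluation takes $\Ord(m^2n^2)$ operations. For $n\times n$ matrices these results leave out all irregular margins of size between about $n^{1/2}$ and~$n$. The bounds of~\cite{B09,BLP} hold for all margins but leave a gap of up to $N^{\Ord(m+n)}$. For 0-1 matrices with nearly constant margins, intermediate densities were handled by Liebenau and Wormald~\cite{LW} by a different method.

The third kind consists of randomized algorithms. Fully polynomial approximation schemes have recently been given for arbitrary margins~\cite{OAI,CL}. These settle the existence of a polynomial-time method, but they do not supply a formula or a running time close to~$m+n$.

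In this paper we show that the speed of the first kind of method and the accuracy of the second can be had together, across the range of densities, provided no entries are exceptionally large and no row or column dominates. The idea is to let the effective number of columns depend on scale, to do the same for the rows, and to determine each from the other.

Our proof starts from a Gaussian integral for $\Omega$, a shifted version of the moment formula of Diaconis and Gamburd~\cite{DG} (see also \cite[Theorem~1.6]{NPS}). We locate the saddle point using Barvinok's maximum-entropy matrix~\cite{B10} and remove a rotational symmetry by the device known in physics as Faddeev--Popov gauge fixing. The determinant that results is analogous to McCullagh's correction for permanents~\cite{McC}. The main new step is a choice of contour and gauge for which the integrand satisfies a global Gaussian bound (Lemma~\ref{lem:global}).

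\section{Summary of results}
\label{summary}
For a sequence $t=(t_1,\ldots,t_N)$ define
\begin{equation}
f_t(z)=\sum_{k=1}^N\frac{t_kz^k}{k},\qquad h_r(t)=[z^r]\,e^{f_t(z)},
\end{equation}
with $h_r=0$ for $r<0$. If $t_k=\alpha$ for all $k$ then $h_r(t)=\binom{r+\alpha-1}{r}$ for $r\le N$, which counts the rows with sum $r$ and $\alpha$ columns. We therefore think of $t_k$ as an effective number of columns at scale~$k$, and of a second sequence $s_k$ as an effective number of rows. Let
\begin{equation}
\F(s,t)=\sum_i\log h_{r_i}(t)+\sum_j\log h_{c_j}(s)-\sum_k\frac{s_kt_k}{k}.
\end{equation}
Since $\partial h_r/\partial t_k=h_{r-k}/k$, the stationary points of $\F$ are the solutions of
\begin{equation}
\label{eq:sc}
s_k=\cS_k(t)\equiv\sum_i\frac{h_{r_i-k}(t)}{h_{r_i}(t)},\qquad
t_k=\cT_k(s)\equiv\sum_j\frac{h_{c_j-k}(s)}{h_{c_j}(s)}.
\end{equation}
Given a solution, our \textit{self-consistent estimate} is
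\begin{equation}
\label{eq:SC}
\Omega^{\rm SC}=\sqrt{\frac{2\pi V}{D}}\;e^{\F(s,t)},\qquad
V=\sum_k ks_kt_k,\qquad
D=-\frac{d}{du}\det\bigl[I-u\,\cS'(t)\cT'(s)\bigr]\Big|_{u=1},
\end{equation}
where $\cS'$ and $\cT'$ are Jacobian matrices. The equations and the estimate are unchanged by the \textit{scaling symmetry} $(s_k,t_k)\mapsto(b^ks_k,b^{-k}t_k)$.

To state our assumptions we need the maximum-entropy matrix $(z_{ij})$, which maximizes $\sum_{ij}[(z_{ij}+1)\log(z_{ij}+1)-z_{ij}\log z_{ij}]$ among non-negative real matrices with margins $\mathbf r,\mathbf c$. It has the form~\cite{B10,BH}
\begin{equation}
\label{eq:z}
z_{ij}=\frac{x_iy_j}{1-x_iy_j},\qquad 0<x_i,y_j<1,
\end{equation}
and we normalize so that $\max_i x_i=\max_j y_j$. Put
\begin{equation}
M=\sum_{ij}\frac{z_{ij}}{1+z_{ij}},\qquad
\Delta\ge\frac{1+z_{\max}}{N/M},\qquad
\Lambda=\Delta\log 8N,
\end{equation}
where $\Delta$ is any number satisfying the inequality. For independent geometric entries with means $z_{ij}$, the expected number of nonzero entries is $M$, their average size is $N/M$, and an entry known to be nonzero has mean $1+z_{ij}$. Thus $\Delta\ge1$, and $\Delta$ has to be large only when mass condenses into exceptionally large entries.

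\begin{theorem}
\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose that
\begin{equation}
\label{eq:hyp}
\max(r_{\max},c_{\max})\le N/\Lambda^{C_0}.
\end{equation}
Then the iteration of Section~\ref{solve}, started from $s_k=\sum_i x_i^k$ and $t_k=\sum_j y_j^k$, converges to a non-negative solution of Eq.~\eqref{eq:sc}. For this solution $V,D>0$ and
\begin{equation}
\label{eq:err}
\biggl|\frac{\Omega(\mathbf r,\mathbf c)}{\Omega^{\rm SC}}-1\biggr|\le\frac{\Lambda^{C_0/2}}{M}\le\sqrt{\frac2M}.
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:alg}
There is a deterministic algorithm which, given $\mathbf r,\mathbf c$ and a value of $\Delta$ for which \eqref{eq:hyp} holds, computes $\Omega(\mathbf r,\mathbf c)$ to the accuracy~\eqref{eq:err} in $(m+n)\Lambda^{\Ord(1)}$ operations. Arithmetic operations, comparisons, and elementary functions are counted at unit cost.
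\end{theorem}

The factor $1/M$ cannot be improved: when all margins equal~1, Eq.~\eqref{eq:SC} is Stirling's approximation to~$N!$. Condition~\eqref{eq:hyp} forces $\min(m,n)\ge\Lambda^{C_0}$, but it does not otherwise restrict the shape of the matrix, and it puts no lower bound on the margins. The next result, proved in Appendix~\ref{app}, gives a value of $\Delta$ directly from the margins. We write $\lambda=N/mn$.

\begin{proposition}
\label{prop}
If $(r_{\max}-N/m)(c_{\max}-N/n)\le(1-\kappa)N(1+\lambda)$ with $\kappa>0$, then one may take
\[
\Delta=\frac{(1+r_{\max}/n)(1+c_{\max}/m)}{\kappa(1+\lambda)^2},\qquad\text{and then}\qquad M\ge\frac{N}{\Delta(1+\lambda)}.
\]
\end{proposition}

Provided no margin exceeds $N/(\log N)^{C}$ for a suitable constant $C$, we thus obtain an asymptotic formula, computable in $(m+n)(\log N)^{\Ord(1)}$ operations, in each of the following cases with $\kappa$ fixed.
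\begin{enumerate}
\item All margins with $r_{\max}c_{\max}\le(1-\kappa)N$, for which $\Delta=4/\kappa$ will do. This replaces the bound $\mathrm{o}(N^{2/3})$ of~\cite{GM}.
\item All margins, sparse or dense, in which no row or column sum exceeds $2-\kappa$ times the average.
\item All margins with $z_{\max}/z_{\min}$ bounded. This removes the assumptions in~\cite{BH} that the matrix is dense and roughly square.
\end{enumerate}
For $\mathbf r=\mathbf c$ the inequality in Proposition~\ref{prop} reaches the ratio $r_{\max}/(N/m)=1+\sqrt{1+1/\lambda}$ at which condensation is known to set in~\cite{DLP}. Criteria of this type for dense margins are given by Lyu and Mukherjee~\cite{LM}.

Our last result concerns the effective columns estimate itself, which is~\cite{JKN}
\begin{equation}
\label{eq:EC}
\Omega^{\rm EC}=\binom{N+m\alpha-1}{N}^{-1}\prod_i\binom{r_i+\alpha-1}{r_i}\prod_j\binom{c_j+m-1}{c_j},\qquad
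\alpha=\frac{N^2-N+(N^2-\sum_jc_j^2)/m}{\sum_jc_j^2-N},
\end{equation}
with $\alpha=\infty$ understood as a limit. The same expression with $\alpha=n$ is the estimate $\Omega^{\rm GC}$ of Good and Crook~\cite{GC}. Define
\begin{equation}
n_0=\min(m,n),\qquad
\chi_{\mathbf r}=\frac{\sum_i(r_i-N/m)^2}{N(1+\lambda)},\qquad
\chi_{\mathbf c}=\frac{\sum_j(c_j-N/n)^2}{N(1+\lambda)}.
\end{equation}

\begin{theorem}
\label{thm:EC}
There is an absolute constant $C_1$ with the following property. Suppose that $n_0\ge(\log 8N)^{10C_1}$, that $1\le B\le n_0^{1/6}$, and that for all $i,j$
\[
|r_i-N/m|\le B\sqrt{n\lambda(1+\lambda)},\qquad |c_j-N/n|\le B\sqrt{m\lambda(1+\lambda)}.
\]
Then
\begin{align}
\log(\Omega/\Omega^{\rm GC})&=\tfrac12(1-\chi_{\mathbf r})(1-\chi_{\mathbf c})+\Ord\bigl(B^3(\log 8N)^{C_1}/\sqrt{n_0}\bigr),\label{eq:true}\\
\log(\Omega^{\rm EC}/\Omega^{\rm GC})&=\tfrac12(1-\chi_{\mathbf r})(1-\chi_{\mathbf c})+\Ord\bigl(B^5/\sqrt{n_0}\bigr).\label{eq:ECexp}
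\end{align}
In particular $\Omega^{\rm EC}/\Omega\to1$ if $B=\mathrm{o}(n_0^{1/10})$. There are margins with $B=\Ord(n_0^{1/10})$ for which this fails.
\end{theorem}

The main term of~\eqref{eq:true} was found for sparse matrices in \cite[Corollary~1.5]{GM} and for dense matrices with constant margins in~\cite{CM}. The theorem shows that it persists in the whole stated range, and that the moment matching of~\cite{JKN} reproduces it.

\section{The self-consistent estimate}
\label{main}
In this section we prove Theorem~\ref{thm:main}. We write $a\lesssim b$ or $a=\Os(b)$ if $|a|\le\Lambda^Cb$, where $C$ denotes an absolute constant that may change from line to line. Note that $\Lambda\ge2$ and $\log N\lesssim1$. We use small parameters $\epsilon_0,\beta,\gamma,\epsilon_1,\eta,\epsilon,\delta$, each a fixed negative power of $\Lambda$ and each sufficiently small in terms of those before it. The constant $C_0$ is chosen last. Implicit constants in this section do not depend on $\epsilon$ or~$\delta$. Every statement about rows has a counterpart for columns, which we use without comment.

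\subsection{Starting points}
It will be useful to start from an approximation to the maximum-entropy matrix. Given any $x_i,y_j\in(0,1)$, define $z_{ij}$ by Eq.~\eqref{eq:z} and put
\[
S=\sum_ix_i,\quad T=\sum_jy_j,\quad M=ST,\quad \rho=\max_{i,j}\{x_i,y_j\},\quad \ell=\frac1{1-\rho},\quad \ell_i=\frac1{1-x_i},\quad\mu_i=x_iT.
\]
Then $z_{ij}=x_iy_j(1+z_{ij})$, $1+z_{ij}\le\ell_i$, and $\sum_i\mu_i=M$. We call $(x,y)$ \textit{admissible} if
\begin{equation}
\label{eq:adm}
\text{the margins of $(z_{ij})$ are within factors $1\pm\delta$ of $\mathbf r,\mathbf c$},\qquad M\ell\le4\Delta N,\qquad S,T\ge\delta^{-4}.
\end{equation}
We will prove that $\Omega=\Omega^{\rm SC}[1+\Os(1/M)]$ for every admissible starting point.

The maximum-entropy point is admissible. Indeed $1+z_{\max}=1/(1-\rho^2)\ge\ell/2$, so $M\ell\le2\Delta N$. Since $r_i/x_i$ increases with $x_i$ we have $r_{\max}/\rho\ge N/S$, so $S\ge\rho\Lambda^{C_0}$. If $\rho\le\frac12$ then also $1\le c_{\max}\le2\rho S$. In either case $S^2\ge\Lambda^{C_0}/2$, and likewise for~$T$. In particular $M\ge\Lambda^{C_0}/2$, which is the second inequality in~\eqref{eq:err}.

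From now on fix an admissible point and let $w^0=(s^0,t^0)$, where $s^0_k=\sum_ix_i^k$ and $t^0_k=\sum_jy_j^k$ for $k\le N$. We have $M\le2N$, $\ell\le N$, and $\rho^N\le e^{-M/4\Delta}\le\delta$. Hence
\begin{equation}
\label{eq:mean}
\sum_kt^0_kx_i^k=r_i[1+\Ord(\delta)],\qquad r_i\le2\mu_i\ell_i,\qquad \mu_i\ge\tfrac14,
\end{equation}
where the last inequality follows from $r_i\ge1$ if $x_i\le\frac12$ and is trivial otherwise.

If $(i,j)$ is drawn with probability $x_iy_j/M$, the mean of $1+z_{ij}$ is at least $N/2M\ge\ell/8\Delta$, and so is the mean of $\ell_i$. Therefore the \textit{bulk} rows, meaning those with $\ell_i\ge\ell/16\Delta$, carry at least a fraction $1/16\Delta$ of the sum~$S$. Put $k_0=\lceil\ell/32\Delta\rceil$. Since $x_i^{k-1}\ge1-(k-1)/\ell_i$, a bulk row has $x_i^k\ge x_i/2$ for $k\le k_0$, so
\begin{equation}
\label{eq:bulk}
S\lesssim s^0_k\le S,\qquad T\lesssim t^0_k\le T\qquad(k\le k_0).
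\end{equation}
For $|\theta|\le\pi$ let $d_i(\theta)=\min(1,\ell_i|\theta|)$. Every row satisfies
\begin{equation}
\label{eq:energy}
T\sum_{k\le N}\frac{x_i^k}{k}|e^{\ii k\theta}-1|^2\lesssim\mu_id_i(\theta)^2\lesssim\sum_{k\le k_0}\frac{t_k^0x_i^k}{k}|e^{\ii k\theta}-1|^2.
\end{equation}
For the first inequality use $|e^{\ii k\theta}-1|\le\min(2,k|\theta|)$ and $\sum_kkx_i^{k-1}\le\ell_i^2$. For the second keep the terms with $k\le k_1=\min(k_0,\lceil\ell_i/2\rceil)$, note that $k_1\gtrsim\ell_i$, and use the elementary bound
\begin{equation}
\label{eq:cos}
\frac1{k_1}\sum_{k\le k_1}|e^{\ii k\theta}-1|^2\ge\text{const}\times\min(1,k_1|\theta|)^2.
\end{equation}

We measure perturbations with the norms
\[
\|t\|_\infty=\max_{|z|=\hat\rho}|f_t(z)|,\qquad \|(s,t)\|=\max\bigl(\|s\|_\infty/S,\ \|t\|_\infty/T\bigr),\qquad\hat\rho=\tfrac12(1+\rho).
\]
We have $\|w^0\|\le\sum_k1/k\lesssim1$, and Schwarz's lemma gives
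\begin{equation}
\label{eq:schwarz}
|f_t(z)|\le2|z|\,\|t\|_\infty\quad(|z|\le\hat\rho),\qquad
|f_t(z)-t_1z|\le8|z|^2\|t\|_\infty\quad(|z|\le\tfrac12).
\end{equation}

\subsection{A single row}
Call row $i$ \textit{light} if $\mu_i\le1/\delta$ and \textit{heavy} otherwise. Let $\pi_r=r^re^{-r}/r!$, so that $1/(3\sqrt r)\le\pi_r\le1$.

\begin{lemma}
\label{lem:row}
Fix a row and write $r,x,\mu$ for $r_i,x_i,\mu_i$.

(a) If $t\in\mathbb C^N$ and $\kappa=\|t-t^0\|_\infty/T\le\epsilon_0$, then $h_r(t)\ne0$ and, for the branch of the logarithm that is real at~$t^0$,
\[
\log[x^rh_r(t)]=\log\pi_r+f_t(x)+\Os\bigl(\mu(\delta+\kappa^2)\bigr).
\]

(b) If the row is light, $t\in\mathbb C^N$ is arbitrary, and $\theta$ is a multiple of $2\pi/N$ nearest to $-\arg t_1$, then
\[
|x^rh_r(t)|\le\pi_r\exp\bigl[\re f_t(xe^{\ii\theta})+\Ord(\delta\mu\|t\|_\infty/T)\bigr].
\]
\end{lemma}

\begin{proof}
Suppose first that the row is heavy. We have
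\begin{equation}
\label{eq:cauchy}
x^rh_r(t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\Psi(\theta)}\,d\theta,\qquad\Psi(\theta)=f_t(xe^{\ii\theta})-\ii r\theta.
\end{equation}
Let $\Psi_0$ be the same function for $t^0$. In the strip $|\im\theta|\le1/4\ell_i$ we have $|xe^{\ii\theta}|\le\min(2x,\hat\rho)$, so by~\eqref{eq:schwarz} $|f_{t^0}(xe^{\ii\theta})|\lesssim\mu$ and $|\Psi-\Psi_0|\le4\kappa\mu$. In a strip of half the width, each derivative costs a factor $\Ord(\ell_i)$. By~\eqref{eq:mean}, $\Psi_0'(0)$ is imaginary and $\Ord(\delta\mu\ell_i)$. By~\eqref{eq:energy}, $\re[\Psi_0(0)-\Psi_0(\phi)]\gtrsim\mu d_i(\phi)^2$ for real $|\phi|\le\pi$, and in particular $-\Psi_0''(0)\gtrsim\mu\ell_i^2$. Rouch\'e's theorem now gives a locally unique zero $\theta^*$ of $\Psi'$, continuous in $t$, with
\[
|\theta^*|\lesssim(\kappa+\delta)/\ell_i,\qquad\Psi(\theta^*)=f_t(x)+\Os\bigl(\mu(\kappa+\delta)^2\bigr).
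\]
The real part of $\Psi(\theta^*+\phi)-\Psi(\theta^*)-\Psi_0(\phi)+\Psi_0(0)$ vanishes together with its derivative at $\phi=0$. It is $\Os((\kappa+\delta)\mu)$ and its second derivative is $\Os((\kappa+\delta)\mu\ell_i^2)$, so it is $\Os((\kappa+\delta)\mu d_i(\phi)^2)$. Hence
\begin{equation}
\label{eq:descent}
\re[\Psi(\theta^*)-\Psi(\theta^*+\phi)]\gtrsim\mu d_i(\phi)^2.
\end{equation}
Shift the contour in~\eqref{eq:cauchy} to $\theta=\theta^*+\phi$. For $|\phi|\le\mu^{-2/5}/\ell_i$ the cubic remainder of $\Psi$ is $\Os(\mu^{-1/5})$. The rest of the contour is negligible by~\eqref{eq:descent}, because $\ell_i\le N$ and $\mu>1/\delta$. Thus
\[
x^rh_r(t)=e^{\Psi(\theta^*)}[-2\pi\Psi''(\theta^*)]^{-1/2}[1+\Os(\delta^{1/5})].
\]
The logarithms of the last two factors and of $\pi_r$ are $\Os(1)=\Os(\delta\mu)$, which proves~(a).

For a light row $x\le\delta^3$, $x\mu\le\delta^2$, and $r=\mu[1+\Ord(\delta)]$. In~(a) we then have $xt_1/r=1+\Ord(\kappa+\delta)$. On the circle $|z|=r/|t_1|$, Eq.~\eqref{eq:schwarz} gives $f_t(z)=t_1z+\Os(\delta^2)$, so Cauchy's formula on this circle gives
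\begin{equation}
\label{eq:light}
h_r(t)=\frac{t_1^r}{r!}\bigl[1+\Os(\delta^2/\pi_r)\bigr]=\frac{t_1^r}{r!}\bigl[1+\Os(\delta)\bigr].
\end{equation}
Since $\log[(xt_1)^r/r!]=\log\pi_r+xt_1+\Ord(\mu(\kappa+\delta)^2)$, part~(a) follows. For~(b) put $a=8x^2\|t\|_\infty$ and use the circle $|z|=x$:
\[
|x^rh_r(t)|\le\frac{|xt_1|^r}{r!}+e^{|xt_1|}(e^a-1)\le\pi_re^{|xt_1|}\bigl[1+3\sqrt r(e^a-1)\bigr]\le\pi_re^{|xt_1|+3a\sqrt r}.
\]
Finally $|xt_1|\le\re f_t(xe^{\ii\theta})+a+\Ord(x\|t\|_\infty/N^2)$, and all the error terms are $\Ord(\delta x\|t\|_\infty)$.
\end{proof}

\subsection{An exact Gaussian integral}
Put $(\hat s_k,\hat t_k)=(s^0_k,t^0_k)$ for $k\le k_0$ and $(\hat s_k,\hat t_k)=(s^0_k+\beta S,\,t^0_k+\beta T)$ for $k>k_0$, and let $\nu_k=\hat s_k\hat t_k/k$. For $v=(s,t)$ and $v'=(s',t')$ in $\mathbb C^{2N}$ define
\[
v\cdot v'=\sum_k\frac{s_kt'_k+s'_kt_k}{2k},\qquad
|v|^2=\sum_k\frac1{2k}\biggl(\frac{\hat t_k}{\hat s_k}|s_k|^2+\frac{\hat s_k}{\hat t_k}|t_k|^2\biggr).
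\]
Our contour is $w^0+\Gamma$, where $\Gamma$ is the real subspace of vectors $v=(\hat s_k\bar\xi_k,\,\hat t_k\xi_k)_k$ with $\xi\in\mathbb C^N$. On $\Gamma$ we have $v\cdot v=|v|^2=\sum_k\nu_k|\xi_k|^2$. In an orthonormal basis of $\Gamma$, the product $v\cdot v'$ and the norm $|v|$ are the standard bilinear product and Hermitian norm of $\mathbb C^{2N}$. Gradients, Hessian matrices, and Lebesgue measure will refer to such a basis.

Because of the terms in $\beta$, the ratio $\hat t_k/\hat s_k$ is within a factor $\Lambda^C$ of $T/S$ for every~$k$, and Cauchy--Schwarz gives $\|v\|\lesssim|v|/\sqrt M$. By Bernstein's inequality, the maximum modulus of a polynomial of degree $N$ on a circle is at most twice its maximum over $8N$ equally spaced points. Hence there are $\Ord(N)$ real-linear functionals $L_\alpha$ with
\begin{equation}
\label{eq:net}
\|v\|\le\max_\alpha L_\alpha(v),\qquad |L_\alpha(v)|\lesssim|v|/\sqrt M.
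\end{equation}
It follows that a centered Gaussian vector $X$ whose covariance has norm $\Os(1)$ satisfies
\begin{equation}
\label{eq:gauss}
\mathbf{Pr}(\|X\|>u)\le\Ord(N)\,e^{-Mu^2/\Lambda^C},\qquad\E\|X\|^q\le(\Lambda^Cq/M)^{q/2}\quad(q\ge1).
\end{equation}
The trace norm of a bilinear form $A$ is the maximum of $|\E A[X,UX]|$ over unitary $U$, with $X$ standard Gaussian in~$\Gamma$. Therefore
\begin{equation}
\label{eq:trace}
|A[v,v']|\le aM\|v\|\,\|v'\|\ \text{ for all }v,v'\quad\Longrightarrow\quad\|A\|_{\rm tr}\lesssim a.
\end{equation}

Given angles $\theta_i,\varphi_j\in[-\pi,\pi]$, let $\sigma_k=\sum_ix_i^ke^{\ii k\theta_i}$ and $\tau_k=\sum_jy_j^ke^{\ii k\varphi_j}$. The generating function $\prod_{ij}(1-x_iy_j)^{-1}$ shows that $\Omega\prod_ix_i^{r_i}\prod_jy_j^{c_j}$ is the $(\mathbf r,\mathbf c)$ Fourier coefficient of $\exp\sum_{k\le N}\sigma_k\tau_k/k$. For $(s,t)\in w^0+\Gamma$, a Gaussian integration gives
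\begin{equation}
\label{eq:HS}
\frac{\nu_k}{\pi}\int_{\mathbb C}\exp\Bigl[\frac{\sigma_kt_k+\tau_ks_k-s_kt_k}{k}\Bigr]d^2\xi_k=e^{\sigma_k\tau_k/k}.
\end{equation}
Multiplying over $k$ and extracting the coefficient, we find
\begin{equation}
\label{eq:int}
\Omega=\pi^{-N}\int_\Gamma e^{\F(w^0+v)}\,dv,
\end{equation}
where $e^{\F(w)}=e^{-w\cdot w}\prod_ih_{r_i}(t)\prod_jh_{c_j}(s)$ is an entire function of $w=(s,t)$.

Next we remove a rotational symmetry. Equation~\eqref{eq:HS} shows that, after integration over the $\xi_k$ with $k>k_0$, the integrand of~\eqref{eq:int} is invariant under
\begin{equation}
\label{eq:rot}
1+\xi_k\mapsto e^{\ii k\phi}(1+\xi_k)\qquad(k\le k_0),
\end{equation}
because this rotation is undone by $\theta_i\mapsto\theta_i-\phi$, $\varphi_j\mapsto\varphi_j+\phi$. For $w=(s,t)$ let
\[
Q_w(\phi)=\sum_{k\le k_0}\frac{s^0_kt_ke^{\ii k\phi}+t^0_ks_ke^{-\ii k\phi}}{2k},\qquad \be(w)=(ks_k,-kt_k)_k,
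\]
and let $\be_0$ be $\be(w^0)$ with the coordinates $k>k_0$ set to zero. Put
\[
V_0=-\be_0\cdot\be_0=\sum_{k\le k_0}ks^0_kt^0_k\gtrsim Mk_0^2,\qquad
H=\{v\in\mathbb C^{2N}:\be_0\cdot v=0\},\qquad
J(v)=\frac{\be_0\cdot\be(w^0+v)}{\be_0\cdot\be_0}.
\]
Then $Q_v'(0)=\ii\,\be_0\cdot v$ and $J(v)=1-Q_v''(0)/V_0$. For $v\in\Gamma$ we have $Q_{w^0+v}(\phi)=\sum_{k\le k_0}\nu_k\re[(1+\xi_k)e^{\ii k\phi}]$. Let
\[
\cC=\{v\in\Gamma:\ Q_{w^0+v}\text{ attains its maximum at }\phi=0\}.
\]
This is a closed \textit{convex} subset of $H\cap\Gamma$, on which $J\ge0$. The convex function $v\mapsto\max_\phi Q_{w^0+v}(\phi)$ is differentiable almost everywhere, so the maximizer is almost everywhere unique. Thus almost every point of $\Gamma$ arises in exactly one way by applying a rotation~\eqref{eq:rot} to a point of~$\cC$. The Jacobian of this parametrization is the speed of the rotation normal to $H\cap\Gamma$, which is $\sqrt{V_0}\,J(v)$. We conclude that
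\begin{equation}
\label{eq:fixed}
\Omega=2\sqrt{\pi V_0}\int_{\cC}e^{\F(w^0+v)}J(v)\,d\tilde v,
\end{equation}
where $d\tilde v$ is Lebesgue measure on $H\cap\Gamma$, normalized so that $\int e^{-|v|^2}d\tilde v=1$.

The set $\cC$ contains a neighborhood of the origin. Indeed, for $v=(s,t)$ the sum $\sum_{k\le k_0}s^0_kt_ke^{\ii k\phi}/k$ is a sum over $i$ of partial sums of the series $f_t(x_ie^{\ii\phi})$. The logarithmic bound on Lebesgue constants and Eq.~\eqref{eq:schwarz} give $|Q_v|\lesssim M\|v\|$, and Bernstein's inequality gives $|Q_v''|\lesssim k_0^2M\|v\|$. On the other hand $Q_{w^0}(0)-Q_{w^0}(\phi)\gtrsim M\min(1,k_0|\phi|)^2$ by~\eqref{eq:bulk} and~\eqref{eq:cos}. Hence
\begin{equation}
\label{eq:nbhd}
\|v\|\le2\epsilon_1\quad\Longrightarrow\quad|J(v)-1|\le\tfrac14,\ \text{ and }v\in\cC\text{ if }v\in H\cap\Gamma.
\end{equation}

\subsection{A global bound}
Apply Lemma~\ref{lem:row}(b) to the light rows and columns, take absolute values in~\eqref{eq:cauchy} for the heavy ones, and divide by the values at $w^0$ given by Lemma~\ref{lem:row}(a). For $v\in\Gamma$ and $(s,t)=w^0+v$ this gives
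\begin{equation}
\label{eq:crude}
\bigl|e^{\F(w^0+v)-\F(w^0)}\bigr|\le e^{\Os(\delta M(1+\|v\|))}\int e^{\cE}\,d\varpi,\qquad
\cE=\re\sum_k\frac{\sigma_kt_k+\tau_ks_k-s_kt_k-s^0_kt^0_k}{k}.
\end{equation}
Here $\varpi$ is a probability measure on the angles that does not depend on~$v$. The angles of heavy rows and columns are independent and uniform, the light rows share one uniformly chosen multiple of $2\pi/N$, and the light columns share another. The last two choices cost a factor $N^2$, which is absorbed in the error term.

\begin{lemma}
\label{lem:global}
For all $v\in\cC$ and all angles, $\cE\le-\gamma|v|^2$.
\end{lemma}

\begin{proof}
Let $U_k=\sum_ix_i^k|e^{\ii k\theta_i}-1|^2$ and $A_k=\sum_ix_i^k|e^{\ii k\theta_i}-1-\bar\xi_k|^2$. We have $\cE=\cE_{\mathbf r}+\cE_{\mathbf c}$, where
\[
\cE_{\mathbf r}=\sum_k\frac{\re[(t^0_k+\hat t_k\xi_k)(\sigma_k-s^0_k)]-\frac12\hat s_k\hat t_k|\xi_k|^2}{k}
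=\sum_k\frac{(\hat t_k-t^0_k)U_k-\hat t_kA_k-(\hat s_k-s^0_k)\hat t_k|\xi_k|^2}{2k}
\]
and $\cE_{\mathbf c}$ is the corresponding expression for the columns. With $E_0=\sum_{k\le k_0}t^0_kA_k/k$, and using $\hat s_k\le2S$, it follows that
\begin{equation}
\label{eq:Er}
2\cE_{\mathbf r}\le-E_0-\frac\beta2\sum_{k>k_0}\nu_k|\xi_k|^2+\beta T\sum_k\frac{U_k}{k}.
\end{equation}
The condition $v\in\cC$ says that $\sum_{k\le k_0}\nu_k|1+\xi_k-e^{\ii k\phi}|^2$ is smallest at $\phi=0$. A bulk row has $t^0_kx_i^k/k\ge\nu_kx_i/2S$ for $k\le k_0$, so whatever its angle it contributes at least $(x_i/2S)\sum_{k\le k_0}\nu_k|\xi_k|^2$ to $E_0$. Summing over the bulk rows gives $\sum_{k\le k_0}\nu_k|\xi_k|^2\lesssim E_0$. Since $U_k\le2A_k+2s^0_k|\xi_k|^2$, Eq.~\eqref{eq:energy} then gives
\[
T\sum_k\frac{U_k}k\lesssim\sum_{k\le k_0}\frac{t^0_kU_k}{k}\lesssim E_0.
\]
Neither of these bounds depends on $\beta$. We may therefore choose $\beta$ so that the last term in~\eqref{eq:Er} is at most $E_0/2$, and then $-\cE_{\mathbf r}\gtrsim|v|^2$. The same argument applies to $\cE_{\mathbf c}$.
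\end{proof}

We now deduce that the part of~\eqref{eq:fixed} with $\|v\|>\epsilon$ is negligible. If $L$ is a real affine function and $\mathcal K\subseteq H\cap\Gamma$ is closed and convex, then
\[
\int_{\mathcal K}e^{L(v)-|v|^2}d\tilde v\le\max_{\mathcal K}e^{L(v)-|v|^2},
\]
because on $\mathcal K$ the exponent falls below its maximum by at least the squared distance to the maximizer. For fixed angles, $\cE+|v|^2$ is affine in~$v$. Apply this inequality to each of the sets $\cC\cap\{L_\alpha\ge\epsilon\}$, bounding $\|v\|$ by $L_\alpha(v)$ where $L_\alpha$ is the largest of the functionals, and using $J\le e^{\Os(\|v\|)}$. By~\eqref{eq:net}, \eqref{eq:crude}, and Lemma~\ref{lem:global},
\begin{equation}
\label{eq:tail}
\int_{\cC,\ \|v\|>\epsilon}\bigl|e^{\F(w^0+v)-\F(w^0)}\bigr|J\,d\tilde v
\le\Ord(N)\max_{u\ge\epsilon}e^{\Os(\delta M(1+u))-Mu^2/\Lambda^C}\le e^{-M\epsilon^2/\Lambda^C}.
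\end{equation}

\subsection{Solving the equations}
\label{solve}
Let $\cM(s,t)=(\cS(t),\cT(s))$, so that $\nabla\F(w)=2[\cM(w)-w]$, and let
\[
\Phi(v)=\F(w^0+v)-\F(w^0)+v\cdot v,\qquad\nabla\Phi(v)=2[\cM(w^0+v)-w^0].
\]
For $v=(s,t)$ we have $2w^0\cdot v=\sum_if_t(x_i)+\sum_jf_s(y_j)$. By Lemma~\ref{lem:row}(a), $\Phi$ is therefore holomorphic for $\|v\|<\epsilon_0$, with $|\Phi(v)|\lesssim M(\delta+\|v\|^2)$. For $\|v\|\le\epsilon_0/2$, Cauchy's estimates give
\begin{equation}
\label{eq:deriv}
|\Phi'(v)[v_1]|\lesssim M(\sqrt\delta+\|v\|)\|v_1\|,\qquad
|\Phi^{(q)}(v)[v_1,\ldots,v_q]|\lesssim M\|v_1\|\cdots\|v_q\|\quad(q=2,3,4).
\end{equation}
Taking $v_1$ to be the coordinate vector of $t_k$, we find
\begin{equation}
\label{eq:coef}
|\cS_k(t^0+t)-s^0_k|\lesssim(\sqrt\delta+\|v\|)S\hat\rho^k.
\end{equation}

Let $G(v)$ be the complex symmetric matrix of the form $I-\frac12\Phi''(v)$ on $H$, in an orthonormal basis of $H\cap\Gamma$. If $v\in H\cap\Gamma$ and $|v|^2=\sqrt\delta M$, then $\pm v\in\cC$ by~\eqref{eq:nbhd}, so \eqref{eq:crude} and Lemma~\ref{lem:global} give
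\[
\re\Phi''(0)[v,v]=\re[\Phi(v)+\Phi(-v)]+\Os(\delta M)\le2(1-\gamma)|v|^2+\Os(\delta M).
\]
Thus $\re G(0)\succeq\frac34\gamma I$. Using~\eqref{eq:deriv} and~\eqref{eq:trace} we obtain
\begin{equation}
\label{eq:G}
\re G(v)\succeq\tfrac12\gamma I,\qquad\|G(v)-I\|_{\rm tr}\lesssim1\qquad(v\in\mathbb C^{2N},\ \|v\|\le2\epsilon_1).
\end{equation}

Let $\Pi v=v+(\be_0\cdot v)\be_0/V_0$ be the orthogonal projection onto~$H$. Our iteration is
\begin{equation}
\label{eq:iter}
w\mapsto w+\eta\,\Pi[\cM(w)-w].
\end{equation}
It preserves each translate of $H$, and its derivative along $H$ is $I-\eta G$. By~\eqref{eq:G} this has operator norm at most $1-\eta\gamma/4$. Consider a starting point $w^1$ with $|w^1-w^0|\le\sqrt{\delta M}$. By~\eqref{eq:deriv}, $|\nabla\F(w^1)|\lesssim\sqrt{\delta M}$, so the iterates remain in the region of contraction. They stay within distance
\begin{equation}
\label{eq:dist}
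\Os\bigl(|\nabla\F(w^1)|\bigr)
\end{equation}
of $w^1$ and converge to the unique fixed point $w$ in that region of $w^1+H$. At this point $\nabla\F(w)$ is a multiple of $\be_0$. The scaling symmetry gives $\nabla\F(w)\cdot\be(w)=0$, while $\be_0\cdot\be(w)=-V_0J\ne0$. Hence $\nabla\F(w)=0$, and $w$ solves Eq.~\eqref{eq:sc}. The Hessian $\F''(w)$ annihilates $\be(w)$ and, since $G$ is invertible, this vector spans its kernel.

Let $w^*=w^0+v^*$ be the solution obtained from $w^1=w^0$. Then $v^*\in H$ and
\begin{equation}
\label{eq:vstar}
|v^*|\lesssim\sqrt{\delta M},\qquad|\F(w^*)-\F(w^0)|\lesssim\delta M.
\end{equation}
To see that $w^*\ge0$, suppose that an iterate $w$ is non-negative. The next iterate is a convex combination of $w$ and $w^0+\Pi[\cM(w)-w^0]$. For $k>k_0$ the latter vector agrees with $\cM(w)\ge0$. For $k\le k_0$ its coordinates are within a factor $1+\Os(\sqrt\delta)$ of those of $w^0$. This follows from \eqref{eq:bulk}, \eqref{eq:coef}, and the bound $|\be_0\cdot[\cM(w)-w^0]|\lesssim\sqrt\delta Mk_0$, which is \eqref{eq:deriv} with $\|\be_0\|\le k_0$. So $w^*\ge0$ and $V>0$.

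\subsection{Evaluating the integral}
The integral~\eqref{eq:fixed} has dimension $2N-1$ and its integrand oscillates, so we evaluate it by polynomial approximation. Write $G=G(v^*)$ and $z=v-v^*$. For $z\in H$ with $\|z\|\le\epsilon_1$,
\[
e^{\F(w^0+v)}J(v)=e^{\F(w^*)}J(v^*)\,e^{-z\cdot Gz}a(z),\qquad a(z)=e^{R(z)}\frac{J(v^*+z)}{J(v^*)},\qquad|R(z)|\le\Lambda^CM\|z\|^3.
\]
Let $a_q$ be the homogeneous part of $a$ of degree~$q$. Cauchy's estimate gives
\begin{equation}
\label{eq:aq}
|a_q(z)|\le2\exp(\Lambda^CMu^3)\,(\|z\|/u)^q\qquad(z\in H,\ 0<u\le\epsilon_1).
\end{equation}
Put $p=\lceil M\epsilon^{5/2}\rceil$ and $\tilde a=\sum_{q<p}a_q$. With $u=4\epsilon$ the prefactor in~\eqref{eq:aq} is at most $e^{p/10}$. Since $\|v^*\|\le\epsilon$, we get
\[
|a(z)-\tilde a(z)|\le2e^{p/10}2^{-p}\quad(\|v\|\le\epsilon),\qquad
|\tilde a(z)|\le2\exp(p\|v\|^2/\epsilon^2)\quad(\|v\|>\epsilon).
\]
By~\eqref{eq:G} and~\eqref{eq:vstar}, the measure $|e^{-z\cdot Gz}|\,d\tilde v$ is $e^{\Os(\delta M)}$ times a Gaussian probability measure with covariance $\Os(1)$ and mean of length $\Os(\sqrt{\delta M})$. Because $p/\epsilon^2\le2M\sqrt\epsilon$, the tail bound~\eqref{eq:gauss} shows that the integral of $|\tilde a|$ over $\|v\|>\epsilon$ against this measure is at most $e^{-M\epsilon^2/\Lambda^C}\le e^{-p}$. Combining these bounds with~\eqref{eq:fixed}, \eqref{eq:nbhd}, \eqref{eq:tail}, and~\eqref{eq:vstar}, we have
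\[
\Omega=2\sqrt{\pi V_0}\,e^{\F(w^*)}J(v^*)\biggl[\int_{H\cap\Gamma}e^{-z\cdot Gz}\,\tilde a(z)\,d\tilde v+\Ord(e^{-p/2})\biggr].
\]

The remaining integral equals $\det(G^{-1/2})\,\E\,\tilde a(X)$, where $X=G^{-1/2}g$ and $g$ has density $e^{-|g|^2}$ with respect to $d\tilde v$. This is clear when $G$ and $v^*$ are real in our basis, and follows in general by analytic continuation, with $G^{-1/2}=\int_0^\infty e^{-uG}(\pi u)^{-1/2}du$. By~\eqref{eq:G}, this matrix has norm $\Os(1)$ and its determinant has modulus $e^{\Os(1)}$, so \eqref{eq:gauss} applies to~$X$.

The terms of odd degree have mean zero. Since $J$ is affine we have $a_0=1$, $a_2=0$, and $|a_4(z)|\lesssim M\|z\|^4$, whence $\E|a_4(X)|\lesssim1/M$. For $6\le q<p$, take $u=(q/\Lambda^CM)^{1/3}$ in~\eqref{eq:aq} to get
\[
\E|a_q(X)|\le(\Lambda^Cq/M)^{q/6}\le2^{6-q}\Lambda^Cq/M,
\]
where we used $q/M\le\epsilon^{5/2}$. Therefore
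\begin{equation}
\label{eq:laplace}
\Omega=2\sqrt{\pi V_0}\,J(v^*)\det(G^{-1/2})\,e^{\F(w^*)}\,[1+\Os(1/M)].
\end{equation}

It remains to identify the prefactor. The symmetric matrix $I-\cM'(w^*)$ has kernel spanned by $\be=\be(w^*)$, so its adjugate is $b\,\be\be^T$ for some scalar~$b$. The trace of the adjugate is $b\,\be\cdot\be=-bV$. It also equals $-\frac{d}{du}\det(I-u\cM')$ at $u=1$, which is $2D$ because $\det(I-u\cM')=\det(I-u^2\cS'\cT')$. By Cramer's rule,
\[
\det G=b\,\frac{(\be\cdot\be_0)^2}{\be_0\cdot\be_0}=\frac{2DV_0J(v^*)^2}{V}.
\]
So the square of the main term in~\eqref{eq:laplace} is the real number $2\pi Ve^{2\F(w^*)}/D$. As $\Omega>0$ and the relative error is small, $D$ is positive and the main term is $\Omega^{\rm SC}$. This proves Theorem~\ref{thm:main}.

\section{Evaluation in near-linear time}
We now prove Theorem~\ref{thm:alg}. The sequences $s$ and $t$ have $N$ entries and the maximum-entropy matrix has $mn$, so neither can be written out. We use low-rank approximations in the spirit of the fast multipole method~\cite{GR}; a different low-rank approach to contingency tables appears in~\cite{B05}. In this section $P$ is a large constant multiple of $\log N$, and an error is \textit{negligible} if it is at most $N^{\Ord(1)}2^{-cP}$ for a constant $c>0$.

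\subsection{Compressed sequences}
Divide $\{1,\ldots,N\}$ into the single points $k\le P$ and $\Ord(\log N)$ blocks $(a,a']$ with $a'\le2a$, in such a way that no block straddles~$k_0$. Call a sequence \textit{compressed} if it is a polynomial of degree at most $P$ on each block. Sums over $k$ of products of a bounded number of compressed sequences take $P^{\Ord(1)}$ operations, using the closed forms for sums of powers.

Call $z$ \textit{good} if $|z|\le\frac12$, or if $z=e^{-u}$ with $|\im u|\le\re u$. In the first case $z^k$ is negligible for $k>P$. In the second, the function $k\mapsto e^{-uk}$ is bounded by~1 in the sector $|\arg k|\le\pi/4$, so its Taylor polynomial at the midpoint of a block has error $\Ord(2^{-P})$ on that block. Thus for good $z$ the sequence $z^k$ is compressed up to a negligible error, and the same holds for $1/k$. In particular, $f_t(z)$ and its derivative can be evaluated in $P^{\Ord(1)}$ operations for compressed $t$ and good~$z$.

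\subsection{Finding a starting point}
The numbers $X_i=-\log x_i$ and $Y_j=-\log y_j$ at the maximum-entropy point minimize the convex function
\[
\sum_ir_iX_i+\sum_jc_jY_j+\sum_{k\ge1}\frac1k\Bigl(\sum_ie^{-kX_i}\Bigr)\Bigl(\sum_je^{-kY_j}\Bigr).
\]
They lie in $[2P/N,\log4N]$, since $1/\ell\ge M/2\Delta N$ and $\mu_i\ge\frac14$. On the box $[P/N,\log8N]^{m+n}$ the terms with $k>N$ are negligible, so the function and its gradient can be evaluated there in $(m+n)P^{\Ord(1)}$ operations.

At the minimizer $X_i=U(r_i)$, where $U$ is the inverse of the function $X\mapsto\sum_j(e^{X+Y_j}-1)^{-1}$. This function is $\Os(\mu_i\ell_i)$ on the disk $|X-X_i|\le1/4\ell_i$, and by~\eqref{eq:energy} its derivative at $X_i$ has modulus $\gtrsim\mu_i\ell_i^2$. By Rouch\'e's theorem and~\eqref{eq:mean}, $U$ is analytic and within~1 of $X_i$ on a disk $|r-r_i|\le r_i/\Lambda^C$. We can therefore divide $[1,N]$ geometrically into $\Lambda^{\Ord(1)}$ intervals such that, on each interval containing a row sum, $U$ is negligibly far from a polynomial of degree~$P$.

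Thus the minimizer is negligibly far from a known subspace of dimension $\Lambda^{\Ord(1)}$. We compute an orthonormal basis of this subspace and run the ellipsoid method on its intersection with the box. The diameter of this set, the reciprocal of its inradius, and the Lipschitz constant of the function are all $N^{\Ord(1)}$, so $\Lambda^{\Ord(1)}$ steps give a value negligibly far from the minimum. On the box the function is strongly convex in the sums $X_i+Y_j$, with modulus $N^{-\Ord(1)}$, so these sums have negligible error too. After rescaling so that $\max x_i=\max y_j$, we have an admissible point.

\subsection{Iterating the equations}
Let $t$ be real and compressed, with $\|t-t^0\|_\infty\le\epsilon_0T$. For every $k\ge0$,
\[
\frac{h_{r_i-k}(t)}{h_{r_i}(t)}=\langle z^k\rangle_i\equiv\frac{\oint z^ke^{f_t(z)}z^{-r_i-1}dz}{\oint e^{f_t(z)}z^{-r_i-1}dz},\qquad
\frac{\partial\cS_k}{\partial t_l}=\frac1l\sum_i\bigl(\langle z^kz^l\rangle_i-\langle z^k\rangle_i\langle z^l\rangle_i\bigr).
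\]
For a light row we integrate over the circle $|z|=r_i/t_1$, all of whose points are good. For a heavy row we use $z=x_ie^{\ii(\theta^*+\phi)}$. Here $\theta^*$ is imaginary, by its uniqueness, and is found by bisection. By~\eqref{eq:descent} only an arc $|\phi|\le\Lambda^C/(\ell_i\sqrt{\mu_i})\le1/4\ell_i$ matters, and the points of this arc are good.

Normalize $e^{f_t(z)}z^{-r_i}$ by its value where the circle meets the positive axis. The proof of Lemma~\ref{lem:row} shows that the denominator then has modulus at least $N^{-\Ord(1)}$. The range of angles splits into $\Lambda^{\Ord(1)}$ intervals such that the normalized integrands are analytic and $\Ord(1)$, uniformly in $k$, within one interval length of each. (For light rows this uses $r_i\le2/\delta$, and for heavy rows $|\Psi''|\lesssim\mu_i\ell_i^2$.) Gaussian quadrature with $P$ nodes per interval therefore has negligible error. In $(m+n)\Lambda^{\Ord(1)}$ operations we obtain $\F(w)$, a compressed form of $\cM(w)$, and a form of $\cM'(w)$ that is compressed in both indices.

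The map~\eqref{eq:iter} contracts by a factor $1-\Lambda^{-\Ord(1)}$, so $\Lambda^{\Ord(1)}$ steps give $w^*$ with negligible error. Finally, $\det G=\det(I-\Pi\cM'\Pi)$, and the compressed form of $\cM'$ reduces this to a determinant of size $P^{\Ord(1)}$. Its relative error is negligible because $G^{-1}$ has norm at most $2/\gamma$. The algorithm returns the main term of~\eqref{eq:laplace}, which proves Theorem~\ref{thm:alg}.

\section{Accuracy of the effective columns estimate}
In this section we prove Theorem~\ref{thm:EC}. Here $\Delta$ will be an absolute constant, so $\lesssim$ hides only powers of $\log8N$. We write $\Theta=B^2/\sqrt{n_0}\le n_0^{-1/6}$.

\subsection{The true count}
Let $\varrho=\sqrt{\lambda/(1+\lambda)}$ and $\zeta(z)=(z-\varrho)/(1-\varrho z)$. Since $N\ge\max(m,n)$ we have $\varrho^2\ge1/2n_0$. Choose the starting point given by $\varrho x_i=r_i/(r_i+n)$ and $\varrho y_j=c_j/(c_j+m)$. Direct calculation gives
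\[
\zeta_i\equiv\zeta(x_i)=\frac{r_i/n-\lambda}{\sqrt{\lambda(1+\lambda)}},\qquad
x_i=\varrho+\frac{(1-\varrho^2)\zeta_i}{1+\varrho\zeta_i},\qquad
z_{ij}=\frac{r_ic_j}{N[1-\zeta(x_i)\zeta(y_j)]},
\]
with $|\zeta_i|\le B/\sqrt n$, $\sum_i\zeta_i=0$, and $\sum_i\zeta_i^2=m\chi_{\mathbf r}/n$. It follows that $x_i=\Ord(B\varrho)$, that $S=m\varrho[1+\Ord(B^2/n)]$, and that $\ell_i$ and $\ell$ are of order $1+\lambda$. The point is therefore admissible with constant $\Delta$, and $M$ is of order $N/(1+\lambda)\ge\frac12\max(m,n)$.

We expand around $w^{\rm G}=(s^{\rm G},t^{\rm G})=(m\varrho^k,n\varrho^k)_k$. Write $(a,b)=\sum_ka_kb_k/k$ and $|a|_2^2=(a,\bar a)$, so that the squared norm of a vector with components $s,t$ is within a factor $\Lambda^C$ of $(n/m)|s|_2^2+(m/n)|t|_2^2$. We allow sums over $k$ to run to infinity, which introduces only errors of size $N^{\Ord(1)}\rho^N\le N^{-100}$. The sequence $\psi(z)=(z^k-\varrho^k)_k$ satisfies $(\psi(z),\psi(z'))=-\log[1-\zeta(z)\zeta(z')]$. Hence
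\[
\psi(z)=\sum_{p\ge1}\frac{\zeta(z)^p}{\sqrt p}\,\bn_p
\]
for certain real orthonormal vectors $\bn_p$.

Let $\langle\cdot\rangle_i$ be the contour average of the previous section at $t=t^{\rm G}$, where $e^{f_t(z)}=(1-\varrho z)^{-n}$, taken on the circle $z=x_ie^{\ii\theta}$. Put $W=1+\mu_id_i(\theta)^2$. By Stirling's formula and the argument for~\eqref{eq:energy}, the complex density of this average has modulus $\lesssim\ell\sqrt{\mu_i}\,e^{-W/\Lambda^C}$. Since either $\ell=\Ord(1)$ or $\mu_i$ is of order $n$, the integral of $e^{W/\Lambda^{C+1}}$ against this modulus is $\Os(1)$. With $\kappa_i=\sqrt{x_i/T}$ we have $\kappa_i^2=\Ord(B/n)$, $\sum_i\kappa_i^2=\Ord(m/n)$, and
\begin{equation}
\label{eq:psi}
|\zeta(z)-\zeta_i|\lesssim x_id_i(\theta)\le\kappa_i\sqrt W,\qquad
\psi(z)-\psi(x_i)=[\zeta(z)-\zeta_i]\,\bn_1+\Os\bigl(\kappa_iBW/\sqrt n\bigr),
\end{equation}
where the remainder is orthogonal to $\bn_1$. (When $|\zeta(z)|>\frac12$, use $|\psi(z)|_2\lesssim1$.)

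The identities $\langle(1-\varrho z)^{-1}\rangle_i=(r_i+n)/n$ and $\langle(1-\varrho z)^{-2}\rangle_i=(r_i+n)(r_i+n+1)/[n(n+1)]$ give
\begin{equation}
\label{eq:mom}
\langle\zeta\rangle_i=\zeta_i,\qquad\sum_i\bigl(\langle\zeta^2\rangle_i-\zeta_i^2\bigr)=-\frac{m(1+\chi_{\mathbf r}/n)}{n+1}.
\end{equation}
Therefore
\[
\ba\equiv\cS(t^{\rm G})-s^{\rm G}=\sum_i\langle\psi\rangle_i=\frac{m(\chi_{\mathbf r}-1)}{\sqrt2\,(n+1)}\,\bn_2+\Os\bigl(mB^3/n^{3/2}\bigr),
\]
with a remainder orthogonal to $\bn_1$ and $\bn_2$. Define $\bb=\cT(s^{\rm G})-t^{\rm G}$ in the same way. Then $|\ba|_2\lesssim B^2m/n$, $|\bb|_2\lesssim B^2n/m$, and
\begin{equation}
\label{eq:ab}
(\ba,\bb)=\tfrac12(1-\chi_{\mathbf r})(1-\chi_{\mathbf c})+\Os(B^6/n_0).
\end{equation}

Now let $w^1=\cM(w^{\rm G})$. Replacing $t^{\rm G}$ by $t^{\rm G}+\bb$ multiplies the integrand for row $i$ by $\exp[f_{\bb}(x_i)+X]$, where $X=(\bb,\psi(z)-\psi(x_i))$. Since $\bb$ is orthogonal to $\bn_1$, Eq.~\eqref{eq:psi} gives $|X|\lesssim(B^3\kappa_i\sqrt n/m)W$. The coefficient of $W$ is $\Os(n_0^{-1/3})$, so we may expand $e^X$ inside the average. Summing over rows, we find
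\[
\sum_i\log\frac{h_{r_i}(t^{\rm G}+\bb)}{h_{r_i}(t^{\rm G})}=(\bb,s^{\rm G}+\ba)+\Os(B^6/m),\qquad
|\cS(t^{\rm G}+\bb)-\cS(t^{\rm G})|_2\lesssim B^3/\sqrt n.
\]
Together with their counterparts for the columns, these say that
\begin{equation}
\label{eq:w1}
\F(w^1)=\F(w^{\rm G})+(\ba,\bb)+\Os(B^6/n_0),\qquad|\nabla\F(w^1)|^2\lesssim B^6/n_0.
\end{equation}
We also have $|s^0-s^{\rm G}|_2=|\sum_i\psi(x_i)|_2\lesssim B^2m/n$, so $w^0$, $w^{\rm G}$, and $w^1$ are within $\Os(\Theta\sqrt M)$ of one another. By~\eqref{eq:dist} there is a solution $w^2\in w^1+H$ of Eq.~\eqref{eq:sc} for which $|w^2-w^1|^2$ and $\F(w^2)-\F(w^1)$ are both $\Os(B^6/n_0)$.

We may evaluate $\Omega^{\rm SC}$ at $w^2$ instead of~$w^*$. Indeed, the solutions in the hyperplanes $w^0+u(w^1-w^0)+H$ for $0\le u\le1$ form a smooth curve from $w^*$ to $w^2$. Its tangent lies in the kernel of the Hessian, which is spanned by $\be(w)$, so the curve lies in one orbit of the scaling symmetry.

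At $t^{\rm G}$, the operator $\cS'$ is the sum over $i$ of the covariances of $\psi$ under $\langle\cdot\rangle_i$. By~\eqref{eq:psi} and~\eqref{eq:mom}, $(n/m)\cS'=-\bn_1\otimes\bn_1+\Os(\Theta)$ in trace norm. By~\eqref{eq:deriv} and~\eqref{eq:trace} this remains true at~$w^2$. Thus $\cS'\cT'=\bn_1\otimes\bn_1+\Os(\Theta)$ there, so $\det(I-u\cS'\cT')=1-u+\Os(\Theta)$ for complex $|u|\le2$, and $D=1+\Os(\Theta)$.

At $w^{\rm G}$ the sum $\sum_kks_kt_k$ equals $N(1+\lambda)$, which is of order $M\ell^2$. By~\eqref{eq:coef}, both $w^{\rm G}$ and $w^2$ have $|s_k|\lesssim S\hat\rho^k$ and $|t_k|\lesssim T\hat\rho^k$, and their components differ by $\Os(\Theta S)$ and $\Os(\Theta T)$ in the norm $|\cdot|_2$. Cauchy--Schwarz then gives $V=N(1+\lambda)[1+\Os(\Theta)]$. Finally, by Stirling's formula,
\[
\frac{e^{\F(w^{\rm G})}}{\Omega^{\rm GC}}=\binom{N+mn-1}{N}\varrho^{2N}(1-\varrho^2)^{mn}=\frac{1+\Ord(1/n_0)}{\sqrt{2\pi N(1+\lambda)}}.
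\]
Substituting these values and Eqs.~\eqref{eq:ab} and~\eqref{eq:w1} into~\eqref{eq:SC} proves~\eqref{eq:true}.

\subsection{The estimate}
Regard the first expression in~\eqref{eq:EC} as a function of $\omega=1/\alpha$. Up to a constant its logarithm is
\[
L(\omega)=\sum_i\sum_{k=0}^{r_i-1}\log(1+k\omega)-\sum_{k=0}^{N-1}\log(1+k\omega/m).
\]
Thus $\log(\Omega^{\rm EC}/\Omega^{\rm GC})$ is the integral of $L'$ from $1/n$ to the value $\omega_{\mathbf c}$ prescribed in~\eqref{eq:EC}. Substituting $\sum_jc_j^2=N^2/n+\chi_{\mathbf c}N(1+\lambda)$, and noting that $\chi_{\mathbf r},\chi_{\mathbf c}\le B^2$, we find
\begin{equation}
\label{eq:omega}
\omega_{\mathbf c}-\frac1n=\frac{1+\lambda}{N}\bigl[\chi_{\mathbf c}-1+\Ord(B^2/n_0)\bigr].
\end{equation}
Let $\bar r=N/m$. Throughout the interval of integration we have
\[
1+\bar r\omega=(1+\lambda)[1+\Ord(B^2/m)],\qquad\frac{\omega}{1+\lambda}=\Ord(B^2/n_0),\qquad\frac{\omega|r_i-\bar r|}{1+\lambda}=\Ord(B/\sqrt{n_0}).
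\]
With $g(u)=u/(1+u\omega)$, the trapezoid rule and the monotonicity of $g$ give
\[
L'(\omega)=\sum_i\Bigl[\int_{\bar r}^{r_i}g(u)\,du-\tfrac12g(r_i)+\Ord\bigl(\min(1,r_i\omega)\bigr)\Bigr]+\Ord\bigl(g(\bar r)\bigr).
\]
The error terms add up to $\Ord(B^2/n_0)\,N/(1+\lambda)$, as one sees by treating $\lambda\ge1$ and $\lambda<1$ separately. Expanding about $\bar r$, we get
\begin{equation}
\label{eq:Lp}
L'(\omega)=\frac{N}{2(1+\lambda)}\bigl[\chi_{\mathbf r}-1+\Ord(B^4/n_0)\bigr]-\frac{\omega}{3(1+\bar r\omega)^3}\sum_i(r_i-\bar r)^3.
\end{equation}
By~\eqref{eq:omega}, the first term integrates to $\frac12(1-\chi_{\mathbf r})(1-\chi_{\mathbf c})+\Ord(B^6/n_0)$ and the second to $\Ord(B^5/\sqrt{n_0})$. This proves~\eqref{eq:ECexp}.

To see that the exponent is sharp, let $m=n$ be a multiple of~3 and let $d=\lfloor bn^{3/5}\rfloor$ with $b>0$ fixed. Take $\mathbf r=\mathbf c$, with a third of the sums equal to $n+2d$ and the rest equal to $n-d$. Then $\lambda=1$, $B=\Ord(n^{1/10})$, $\chi_{\mathbf c}=d^2/n$, and $\sum_i(r_i-\bar r)^3=2nd^3$. The error in~\eqref{eq:true} tends to zero, while the integral of the second term in~\eqref{eq:Lp} is asymptotic to $-d^5/6n^3$. Hence $\Omega^{\rm EC}/\Omega\to e^{-b^5/6}$, which completes the proof of Theorem~\ref{thm:EC}.

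\section{Conclusions}
We have shown that the idea of effective columns leads to a provably accurate method once it is applied to rows and columns together and made self-consistent. Under condition~\eqref{eq:hyp}, one formula gives $\Omega(\mathbf r,\mathbf c)$ for sparse, intermediate, and dense matrices with irregular margins. When $\Delta$ is at most a power of $\log N$, its relative error is $1/M$ and its cost is $m+n$, up to logarithmic factors. We have also found the scale of irregularity at which the one-parameter estimate of~\cite{JKN} stops being asymptotically exact.

Our theorems do not cover matrices with very few rows or columns, or margins so uneven that $\Delta$ exceeds a small power of $\min(m,n)$. In particular, we make no claim about the dense test cases with uniformly random margins in~\cite{JKN}. We have not optimized the constant $C_0$ or tested the method numerically. Whether a near-linear running time is possible for all margins is a question we leave open.

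\section*{Appendix}
\appendix
\section{A condition that rules out condensation}
\label{app}
Here we prove Proposition~\ref{prop}. Number the rows and columns so that $r_1$ and $c_1$ are the largest sums, in which case $z_{11}=z_{\max}$. Let $q(u)=u/(1+u)$. By~\eqref{eq:z},
\[
z_{ij}=F(z_{1j},z_{i1}),\qquad F(a,b)=q^{-1}\bigl(q(a)q(b)/q(z_{11})\bigr)\quad(0\le a,b\le z_{11}).
\]
For fixed $b$ we have $F(a,b)=ua/[1+(1-u)a]$ with $u=q(b)/q(z_{11})\le1$, so $F$ is concave in each variable separately. Averaging over $j$ and then over $i$ gives $\lambda\le F(a,b)$ with $a=r_1/n$ and $b=c_1/m$. Equivalently, $q(z_{11})\le q(a)q(b)/q(\lambda)$, and so
\[
\frac1{1+z_{11}}\ge\frac{\lambda(1+\lambda)-(a-\lambda)(b-\lambda)}{\lambda(1+a)(1+b)}\ge\frac{\kappa(1+\lambda)}{(1+a)(1+b)}.
\]
Thus $1+z_{\max}\le\Delta(1+\lambda)$ for the stated value of $\Delta$. Both assertions now follow from
\[
\frac{N}{1+z_{\max}}\le M\le mn\,q(\lambda)=\frac{N}{1+\lambda},
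\]
where the second inequality is Jensen's.

\end{document}
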